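# Online Observation Halves the Number of Samples: Random Reversible Boolean Control Networks and Takens' Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online experiment determines the initial state of a system from one run, choosing each input from the outputs seen so far. An offline experiment fixes its inputs in advance. We determine how many output samples this feedback saves for typical reversible systems. For almost all reversible Boolean control networks (BCNs) with $m$ state-nodes, one output-node and a fixed number of input-nodes, offline experiments need $2m\pm O(\log m)$ samples. Online experiments need $m+1$ or $m+2$, and exactly $m+1$ if there are at least two input-nodes. We prove a similar result for systems given by two or more diffeomorphisms of a closed $m$-manifold and a smooth scalar output. On an open dense set of such systems, $m+1$ online samples determine every initial state, with error linear in small measurement noise. No such system can do with fewer, and offline experiments need Takens' $2m+1$ samples on a nonempty open set. For vector outputs we find the least number of online samples that suffices generically.

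**Keywords:** Boolean control network, Online observability, Adaptive distinguishing sequence, Delay embedding, Genericity

## 1. Introduction

Kauffman (1969) modelled gene regulation by networks of on–off switches, and studied them by asking what a typical network does. Aeyels (1981) and Takens (1981) asked a similar question about observing smooth systems. They found that $2m+1$ scalar samples generically determine an $m$-dimensional state. The factor two arises because every *pair* of states has to be separated. This paper shows that, in both settings, a choice between two inputs, made online, removes this factor.

### 1.1 Boolean control networks

A BCN has $\ell$ input-nodes, $m$ state-nodes and $n$ output-nodes, all taking values in $\mathbb B=\{0,1\}$. It evolves by
$$\mathsf s(t+1)=\sigma(\mathsf i(t),\mathsf s(t)),\qquad \mathsf o(t)=\rho(\mathsf s(t)).$$
The updating rules $\sigma,\rho$ are known. The task is to find $\mathsf s(0)$ without resetting the network.

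### 1.2 Related work: observation experiments

*Observability of BCNs.* Zhang and Zhang (2016) compare four types of observability. The Type-III notion, due to Cheng and Zhao (2011), asks for one input sequence that separates all initial states. Wu, Dai, Liu, Chen and Pang (2019) introduced *online observability*, in which inputs may depend on earlier outputs. They gave a network that is online observable but not Type-III observable. An example does not tell us whether feedback helps for typical networks, or by how much.

*Finite automata.* Online and offline experiments correspond to adaptive and preset distinguishing sequences. In the worst case the former have quadratic length in the number of states, and the latter exponential length (Lee and Yannakakis, 1994; see also Panteleev, 2014). Logarithmic bounds for experiments on almost all automata go back to Trakhtenbrot and Barzdin (1973) and the work surveyed there.

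*Smooth systems.* The bound $2m+1$ has been extended to fractal sets (Sauer, Yorke and Casdagli, 1991), to forced and controlled systems (Stark, 1999; Ammar and Vivalda, 2005), and to parameter identification (Sontag, 2002). Three kinds of result go below it.

1. Barański, Gutman and Śpiewak (2020) show that $m+1$ samples suffice if a null set of states is discarded.
2. For analytic responses, $m+1$ generic experiments from a continuum separate one given parameter from all those distinguishable from it (Sontag, 2002; see also arXiv:2612.47474).
3. Krieg, Novak and Ullrich (2024) recover a vector to any precision from $O(\log m)$ adaptive measurements, each of which may be an arbitrary continuous function.

Here we require exact recovery of every state, from one trajectory, with one fixed sensor and finitely many inputs.

### 1.3 Our contribution

Theorem 1 concerns almost all reversible BCNs with one output-node and fixed $\ell$. They need $2m\pm O(\log m)$ samples offline and at most $m+2$ online. For $\ell\ge2$ they need exactly $m+1$ online, which matches the counting bound.

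Theorem 2 is an online version of Takens' theorem, with $m+1$ in place of $2m+1$, for generic invertible systems on closed manifolds. Theorem 3 treats $n$ real outputs and $p\ge2$ inputs. It shows that $T$ online samples suffice generically if and only if
$$m<n\Bigl(T-\tfrac12\sum_{j=0}^{T-1}p^{-j}\Bigr).$$
Putting $p=1$ in this formula gives the classical condition $2m<nT$. To our knowledge all three theorems are new.

Section 2 gives the definitions. Section 3 treats BCNs, Section 4 treats smooth systems, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2. Preliminaries

### 2.1 Control systems

**Definition 1 (Control system).** A control system has a state set $X$, an input set $A=\{0,\dots,p-1\}$ with $p\ge2$, an output set $O$, maps $\sigma_a:X\to X$ for $a\in A$, and a map $\rho:X\to O$. It is *reversible* if every $\sigma_a$ is bijective.

- A BCN has $X=\mathbb B^m$, $p=2^\ell$ and $O=\mathbb B^n$.
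- A *smooth system* has $X=M$, a compact smooth manifold without boundary of dimension $m\ge1$. The $\sigma_a$ are diffeomorphisms and $\rho:M\to\mathbb R^n$ is smooth.

Smooth systems carry the $C^\infty$ topology unless stated otherwise. A set is *residual* if it contains a countable intersection of open dense sets.

For a word $v=a_1\cdots a_k$, put $\sigma_v=\sigma_{a_k}\circ\cdots\circ\sigma_{a_1}$. We write $v\preceq w$ if $v$ is a prefix of $w$, including the empty word $\varepsilon$. The outputs generated from $x$ by $w$ are
$$H_w(x)=\bigl(\rho(\sigma_vx)\bigr)_{v\preceq w}\in O^{|w|+1}.$$

### 2.2 Online and offline observation times

**Definition 2 (Observation times).** A *strategy with $T$ samples* assigns an input to each output sequence of length $1,\dots,T-1$. The time $T_{\rm on}$ is the least $T$ for which some strategy produces different sequences of $T$ outputs from different initial states. The time $T_{\rm off}$ is the least $T$ for which some $H_w$ with $|w|=T-1$ is injective. Either may be infinite.

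A BCN is online observable iff $T_{\rm on}<\infty$, and Type-III observable iff $T_{\rm off}<\infty$.

**Definition 3 (Obstruction).** Let a set $Y_w\subseteq O^T$ be given for each $w\in A^{T-1}$. An *obstruction* is a family of outputs $(y_v)_{|v|\le T-1}$ such that $(y_v)_{v\preceq w}\in Y_w$ for every $w$.

**Lemma 1.** *There is no obstruction iff some strategy, on every $y\in O^T$, issues a word $w$ with $y\notin Y_w$.*

Call $y$ a *double value* of $H_w$ if it has two distinct preimages. By Lemma 1, $T_{\rm on}\le T$ iff the sets of double values have no obstruction.

**Example 1.** Let $M$ be a circle, $p=2$, $n=1$ and $T=2$. The maps $H_0$ and $H_1$ trace two closed plane curves. Both may cross themselves, and then no offline experiment works. An obstruction requires a crossing of each curve with the *same* first coordinate. If there is none, one reads $\mathsf o(0)$ and chooses a curve that has no crossing above it.

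## 3. The online observation time of BCNs

Put $N=2^m$. With one output-node, online observability requires some $\sigma_a$ to be injective on a set of at least $N/2$ states with equal outputs. Almost all unrestricted updating rules fail this test, so we consider reversible ones. In a uniformly random reversible BCN, the $\sigma_a$ are independent uniform permutations and $\rho$ is an independent uniform function.

**Theorem 1.** *Fix $\ell\ge1$. Choose a reversible BCN with $\ell$ input-nodes, $m$ state-nodes and one output-node uniformly at random. With probability tending to one as $m\to\infty$:*

1. *$m+1\le T_{\rm on}\le m+2$, and $T_{\rm on}=m+1$ if $\ell\ge2$;*
2. *$|T_{\rm off}-2m|\le 11\log_2m$.*

We begin with an idealized game. Take $s$ items, and give each item an independent fair output bit for every nonempty input word of length at most $j$. Let $f_j(s)$ be the probability that no adaptive choice of $j$ inputs separates all the items. Then $f_0(s)$ is $0$ for $s\le1$ and $1$ otherwise. With $B\sim\mathrm{Bin}(s,\frac12)$,
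$$f_{j+1}(s)=\Bigl(1-\mathbb E\bigl[(1-f_j(B))(1-f_j(s-B))\bigr]\Bigr)^p.\tag{1}$$
This is a max–min recursion of the kind that Pearl (1980) studied for random game trees. Set $\alpha=1/4$ if $p=2$, and $\alpha=1/2$ if $p\ge4$.

**Lemma 2.** *If $s\le1.001\,\alpha2^j$, then $f_j(s)\le\exp(-\Omega(2^{j/2}))$ as $j\to\infty$.*

Put $L=\lceil5\log_2m\rceil$, $k=m-L$ and $R=L+2$. The *$r$-pattern* of a state $x$ is $H_{0^{r-1}}(x)$. A state is *short* if its $\sigma_0$-cycle has length at most $10m$.

**Lemma 3.** *With probability tending to one, $(\sigma_0,\rho)$ has the following properties.*

1. *At most $m^2$ states are short.*
2. *For $k\le r\le k+4$, each $r$-pattern belongs to at most $(1+2/m)2^{m-r}$ states.*
3. *The $R$-pattern of a uniform state is within total variation distance $N^{-1/3}$ of uniform.*

**Lemma 4.** *With probability tending to one, $2m-6\log_2m<T_{\rm off}\le2m+2L$.*

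**Proof of Theorem 1.** Part 2 follows from Lemma 4. If $m$ samples suffice, each value of $\rho$ is taken at most $2^{m-1}$ times. Then $\rho$ is exactly balanced, which has probability $O(N^{-1/2})$. This gives the lower bound in part 1.

For the upper bound put $T=m+\log_2(1/\alpha)$. Fix $(\sigma_0,\rho)$ as in Lemma 3. The other permutations remain random.

*Step 1: five trials.* The strategy starts with $0^{k-1}$ and observes a $k$-pattern $y$. Let $S$ be the set of initial states with this pattern. For $i=0,\dots,4$, *trial $i$* continues with $0^i1$ and is then free to choose its inputs. It *succeeds* if some such continuation separates $S$ within $T$ samples in total. It suffices that every $y$ has a successful trial, since the strategy can select that trial after seeing $y$.

Let $U_i=\sigma_0^{k-1+i}(S)$. If $U_i$ meets $U_{i'}$ with $i\ne i'$, then $y$ has period $|i-i'|\le4$. There are at most $30$ such patterns, and for them we use only trial $0$. For all other patterns the five sets $U_i$ are disjoint.

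*Step 2: exposing the permutations.* Fix $y$ and examine its trials in order. Trial $i$ involves the states $\sigma_vu$, where $u\in U_i$, the word $v$ begins with $1$, and $|v|\le T-k-i\le R$. We expose these states in order of increasing $|v|$.

Call each application of a nonzero input a *jump*. The *window* of a jump landing at $z$ is $\{z,\sigma_0z,\dots,\sigma_0^{R-1}z\}$. Since $p$ is fixed and $|S|=O(2^L)$, all the trials together involve $m^{O(1)}$ jumps. A jump is *bad* if it lands on a short state, or if its window meets an earlier window or some $U_{i'}$. We abandon a trial at its first bad jump.

Until then, each jump evaluates a permutation at an argument where it has not been exposed. Indeed, it starts in $U_i$ or in a good window of the current trial. These sets are pairwise disjoint, and disjoint from all starting points of jumps in earlier trials. Conditionally on the past, the landing state is therefore uniform on all but $m^{O(1)}$ states. So the jump is bad with probability $m^{O(1)}/N$. By Lemma 3, the outputs in its window are within total variation distance $O(N^{-1/3})$ of independent fair bits.

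Each pair $(u,v)$ corresponds to its own position in one window, determined by the last nonzero letter of $v$. Hence, conditionally on the earlier trials, the bits $\rho(\sigma_vu)$ can be coupled with independent fair bits, with error probability $m^{O(1)}N^{-1/3}$.

*Step 3: success of a trial.* The inputs $0^i$ divide $S$ into at most $16$ classes, each of size at most $(1+2/m)2^{L-i}$. In the independent model, the input $1$ divides each class into two parts of size at most $(1+O(1/m))2^{L-i-1}$. By Hoeffding's inequality this fails with probability $e^{-\Omega(m^3)}$.

There remain $j=T-k-i-1$ samples, and $\alpha2^j=2^{L-i-1}$. By Lemma 2, all parts can be separated except with probability $e^{-\Omega(m^{5/2})}$. So for large $m$, each trial is abandoned or fails with conditional probability at most $N^{-1/4}$.

The probability that some pattern has no successful trial is thus at most $N\cdot N^{-5/4}+30N^{-1/4}\to0$. ∎

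## 4. The online observation time of smooth systems

Fix $M$ and $p\ge2$, and give $M$ a Riemannian metric. For $T\ge1$ put
$$d=T-1,\qquad G=\sum_{j=0}^{d}p^{-j}<2.$$

**Theorem 2.** *Consider smooth systems on $M$ with scalar output.*

1. *Every system has $T_{\rm on}\ge m+1$.*
2. *There is a $C^\infty$-dense, $C^1$-open set of systems with $T_{\rm on}=m+1$. Each of them has a constant $\delta>0$ and a strategy with $m+1$ samples such that the following holds. If the strategy runs on samples with errors at most $\eta\le\delta$, then every initial state that fits the record to within $\eta$ is at distance at most $2\eta/\delta$ from the true one.*
3. *A nonempty open set of systems has $T_{\rm off}\ge2m+1$.*

**Theorem 3.** *Consider smooth systems on $M$ with outputs in $\mathbb R^n$. If $m<n(T-G/2)$, then $T_{\rm on}\le T$ on a residual set. Otherwise $T_{\rm on}>T$ on a nonempty open set.*

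**Example 2.** Let $p=2$, $n=1$ and $T=m+1$. An obstruction has $2^{m+1}-1$ unknown outputs and $2^{m+1}$ unknown states, two for each input word. Each state has $m$ coordinates and satisfies $m+1$ equations. The equations outnumber the unknowns by exactly one.

This count is not a proof, because the trajectories may overlap and then their equations are dependent. Since the margin is only one, we must control every pattern of overlaps.

The *orbit graph* has vertex set $M$ and an edge $x\to\sigma_ax$, labelled $a$, for each $x$ and $a$. Components, cycles and trees refer to the underlying undirected multigraph. Every component is countable.

**Lemma 5.** *For a residual set of tuples $(\sigma_a)$, only countably many components of the orbit graph contain a cycle, and none contains two distinct cycles.*

We call $n=1$, $T=m+1$ the *scalar case*. In this case we also have to avoid *critical values*, that is, values $H_w(x)$ at which $DH_w(x)$ is not injective.

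**Definition 4 (Witness).** A witness has a set of words of length at most $d$, called *terminals*, such that each word of length $d$ has exactly one terminal prefix. It has an output $y_v$ for every prefix $v$ of a terminal. Each terminal $u$ is of one of two kinds.

- *Double:* $|u|=d$, and two distinct states $x$ with $H_u(x)=(y_v)_{v\preceq u}$ are specified.
- *Singular* (allowed only in the scalar case): $k=|u|\ge1$, and one such state $x$ is specified. Of the $k+1$ covectors $D(\rho\circ\sigma_v)(x)$, $v\preceq u$, the first $k$ span a space of dimension $k-1$ that contains the last.

An obstruction for double values is a witness. In the scalar case, an obstruction for double or critical values also yields a witness. To see this, suppose $DH_w(x)$ is not injective. Take the shortest prefix $u$ of $w$ whose covectors have rank at most $|u|-1$. By minimality, $u$ satisfies the singular condition. Do this for each $w$ with a critical value, keep the other words as double terminals, and retain only the words that are minimal in the prefix order.

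Each specified state, followed along its terminal, traces a *marked path* in the orbit graph. Let $\mathcal G$ be the union of the marked paths, $V$ its vertex set, and $\tau$ the number of its components that are trees.

For a prefix $v$ of a terminal, let $Z_v$ consist of the vertices at position $|v|$ on marked paths whose terminal extends $v$. Then $\rho=y_v$ on $Z_v$. Let $C$ be the number of classes of the finest partition of $V$ in which every $Z_v$ lies inside one class.

If $z$ lies in a tree component and is the end of a singular marked path, choose a shortest such path, of length $k$, and put $\omega(z)=T-k\ge1$. Otherwise put $\omega(z)=0$. The next lemma is the main step.

**Lemma 6.** *Every witness satisfies*
$$|V|-C+\sum_{z\in V}\omega(z)\ \ge\ \tau\,(T-G/2).$$

The left side counts independent conditions on the output function, while the marked paths have only $m\tau$ degrees of freedom. Polynomial perturbations, used as in Sauer, Yorke and Casdagli (1991), then give the following.

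**Lemma 7.** *Let $(\sigma_a)$ be as in Lemma 5, and let $m<n(T-G/2)$. Then the output functions without a witness are dense in $C^\infty(M,\mathbb R^n)$.*

**Lemma 8.** *If $m\ge n(T-G/2)$, a nonempty open set of systems has $T_{\rm on}>T$. If $2m\ge nT$, a nonempty open set has $T_{\rm off}>T$.*

**Proof of Theorem 3.** Suppose $m<n(T-G/2)$. For an integer $j\ge1$, consider the systems having an obstruction for double values in which each pair of preimages is at distance at least $1/j$. This set is closed, by compactness of $M$. By Lemmas 5 and 7 it has empty interior. Outside the union of these sets, Lemma 1 gives $T_{\rm on}\le T$. The other case is Lemma 8. ∎

**Proof of Theorem 2.** *Part 1.* Fix a strategy. We claim that for each $k\le m-1$, some closed connected submanifold of dimension at least $m-k$ consists of states with the same first $k$ samples. For $k=0$ take a component of $M$.

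Given such a submanifold, the next sample is a smooth function on it, because all its states receive the same inputs. If this function is constant, keep the submanifold. Otherwise, by Sard's theorem, take a component of a nonempty regular level set. This proves the claim.

For $k=m-1$ the submanifold contains a circle. The $m$-th sample is a continuous real function, so it is not injective on that circle.

*Part 2.* Put $T=m+1$, so that $m<T-G/2$. By Lemmas 5 and 7, the systems with no obstruction for double or critical values are dense. Fix one of them. Using the maximum norm, let $Y_w(\delta)$ be the set of $y$ for which there are $x\ne x'$ with
$$|H_wx-y|\le\delta,\qquad|H_wx'-y|\le\delta,\qquad|H_wx-H_wx'|\le\delta\operatorname{dist}(x,x').$$

We claim that for some $\delta>0$, no system in some $C^1$-neighbourhood has an obstruction for the sets $Y_w(\delta)$. Otherwise there are systems converging in $C^1$ to the given one, with obstructions for $\delta_j\to0$. Pass to a subsequence along which all the $y_v$ and all the pairs $x,x'$ converge.

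If a pair has distinct limits, we obtain a double value. If it has a common limit, a limit of its unit secants in a chart lies in the kernel of $DH_w$, and we obtain a critical value. So the given system has an obstruction, a contradiction.

For a system in this neighbourhood, take the strategy of Lemma 1 for the sets $Y_w(\delta)$. The recorded samples $y$ and the issued word $w$ satisfy $y\notin Y_w(\delta)$. If $x\ne x'$ both fit $y$ to within $\eta\le\delta$, it follows that
$$\delta\operatorname{dist}(x,x')<|H_wx-H_wx'|\le2\eta.$$
Taking $\eta=0$ gives $T_{\rm on}\le m+1$. The union of these neighbourhoods is the required set.

*Part 3.* Apply Lemma 8 with $T=2m$. ∎

## 5. Conclusions

For almost all reversible BCNs with one output-node and a fixed number of input-nodes, feedback asymptotically halves the number of samples needed to find the initial state. For generic invertible smooth systems on closed manifolds, it replaces Takens' $2m+1$ by the optimal $m+1$. Two input values suffice for both effects.

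We have not decided between $m+1$ and $m+2$ for BCNs with one input-node. Theorem 1 also does not cover random networks with sparse interaction graphs, and we do not claim that the strategies have short descriptions.

## Appendix A. Proof

### A.1 Proof of Lemma 1

For $|v|<T-1$, define recursively $Y_v=\bigcap_{a\in A}\operatorname{pr}(Y_{va})$, where $\operatorname{pr}$ deletes the last coordinate. If $Y_\varepsilon$ is nonempty, successive choices of preimages give an obstruction.

If $Y_\varepsilon$ is empty, the strategy can keep the record outside $Y_v$, where $v$ is the word issued so far. It chooses an input $a$ for which the record is not in $\operatorname{pr}(Y_{va})$.

Conversely, given an obstruction and a strategy, answer each issued word $v$ with $y_v$. The final record lies in $Y_w$. ∎

### A.2 Proof of Lemma 2

The function $f_j(s)$ is nondecreasing in $s$ and nonincreasing in $p$. So it suffices to treat $p=2$ and $p=4$. Put $\gamma=5/3$, so that $\gamma^2/4>\ln2$. Call $(j,\beta)$ *valid* if
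$$f_j(s)\le\exp\bigl(\gamma(s-\beta^2)/\beta\bigr)\quad\text{for all }s\ge0.\tag{2}$$

*Induction step.* Put $\beta_*=(2+\sqrt2)\gamma/4<1.423$. Suppose that $(j,\beta)$ is valid and $\beta\ge\beta_*$. Let $\beta'=\sqrt2(\beta-\gamma/4)$. Then $\beta'-\beta_*=\sqrt2(\beta-\beta_*)$, and so $\beta'\ge\beta$. We show that $(j+1,\beta')$ is valid.

Write $\lambda=\gamma/\beta$, $\zeta=\lambda/4<1$ and $\mu=\lambda/2+\lambda^2/8$. Since $\mathbb Ee^{\lambda B}\le e^{s\mu}$,
$$2\,\mathbb Ef_j(B)\le\exp\bigl(s\mu-\gamma\beta+\gamma^2/4\bigr).$$
Moreover,
$$\frac{\gamma\beta-\gamma^2/4}{\mu}=2\beta^2\,\frac{1-\zeta}{1+\zeta}\ge2\beta^2(1-\zeta)^2=\beta'^2.$$
By (1), $f_{j+1}(s)\le(2\,\mathbb Ef_j(B))^p\le\exp(p\mu(s-\beta'^2))$. As $p\mu\ge\lambda\ge\gamma/\beta'$, this gives (2) for $s\le\beta'^2$. For larger $s$, (2) is trivial.

*Base.* In the table, an entry "$s$: $u$" means $f_j(s)\le u$. The rows with $j=1$ are exact. Each later row is obtained by inserting the row above into the monotone recursion (1) and rounding up. We use $f_j(0)=f_j(1)=0$. Any other unlisted value is bounded by the next listed one, or by $1$ if there is none.

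| $p$ | $j$ | upper bounds |
|---|---|---|
| 2 | 1 | 2: 1/4 |
| 2 | 2 | 2: .016, 3: .192, 4: .623 |
| 2 | 3 | 2: .001, 3: .004, 4: .035, 5: .149, 6: .388, 7: .695, 8: .924 |
| 2 | 4 | 6: .004, 7: .016, 8: .05, 9: .13, 10: .26, 11: .44 |
| 4 | 1 | 2: 1/16 |
| 4 | 2 | 2: .001, 3: .008, 4: .203 |
| 4 | 3 | 5: .001, 6: .011, 7: .104, 8: .467 |
| 4 | 4 | 11: .002, 12: .009, 13: .046, 14: .167, 15: .436, 16: .795 |
| 4 | 5 | 19: .0001, 26: .05, 29: .45 |

For $\beta=3.43$, the right side of (2) exceeds $.008,.09,.16,.26,.42,.68,1$ at $s=2,7,8,9,10,11,12$. So $(4,3.43)$ is valid for $p=2$. For $\beta=5.43$, it exceeds $.0002,.05,.46,1$ at $s=2,20,27,30$. So $(5,5.43)$ is valid for $p=4$.

*Conclusion.* Iteration gives valid pairs $(j,\beta_j)$ with $\beta_j^2\ge2.007^2\,2^{j-4}$ for $p=2$, and $\beta_j^2\ge4.007^2\,2^{j-5}$ for $p=4$. In both cases $\beta_j^2\ge1.003\,\alpha2^j$. For $s\le1.001\,\alpha2^j$, (2) gives $f_j(s)\le\exp(-\gamma\beta_j/1000)$. ∎

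### A.3 Proof of Lemma 3

The expected number of short states is $10m$, so property 1 follows from Markov's inequality. Fix $\sigma_0$ with this property, and fix a pattern of length $r\le m$. Let $W$ count the states that have this pattern and are not short, and put $\mu=\mathbb EW$.

Each indicator in $W$ has mean $2^{-r}$. Its window of $r$ states meets at most $2r-2$ other windows. So the indicators split into $\chi=2m$ possibly empty groups, each consisting of independent variables. As in Janson (2004), Hölder's inequality gives $\mathbb Ee^{tW}\le\exp(\mu(e^{\chi t}-1)/\chi)$ for real $t$. Hence
$$\Pr(|W-\mu|\ge\theta\mu)\le2\exp\bigl(-\theta^2\mu/(6m)\bigr),\qquad0<\theta\le1.$$

For $k\le r\le k+4$ we have $\mu=\Omega(m^5)$, and we take $\theta=1/m$. For $r=R$ we have $\mu=\Omega(N/m^5)$, and we take $\theta=N^{-1/3}$. Take a union bound over the patterns, and then add the at most $m^2$ short states. This gives properties 2 and 3. ∎

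### A.4 Proof of Lemma 4

*Lower bound.* Put $T=\lfloor2m-6\log_2m\rfloor$ and fix $w\in A^{T-1}$. Expose $J=\lfloor N/(4T^2)\rfloor$ trajectories under $w$, one at a time. Start each at an unvisited state, and stop it if it reaches a visited one. A trajectory is stopped with conditional probability at most $JT^2/(N-JT)\le1/2$. So at least $J/4$ trajectories are completed, except with probability $e^{-J/8}$.

Given the permutations, the completed trajectories have independent uniform output sequences in $\mathbb B^T$. These are all different with probability at most $\exp(-\Omega(J^2/2^T))=e^{-\Omega(m^2)}$. A union bound over the $2^{O(m)}$ words $w$ proves the lower bound.

*Upper bound.* Use $w=0^{t-1}1^L$ with $t=2m+L$. Let $x\ne x'$, where $x$ is not short. We claim that the $t$ edges $\{\sigma_0^ix,\sigma_0^ix'\}$, $0\le i<t$, form a forest.

This is clear if $x$ and $x'$ lie on different cycles. If they lie on one cycle, of length $c>2t$, a cycle among these edges would put a coset of a nontrivial subgroup of $\mathbb Z_c$ inside $t$ consecutive residues. That is impossible.

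So $x$ and $x'$ have the same $t$-pattern with probability $2^{-t}$, and the sum over all such pairs is at most $2^{-L}$.

With probability tending to one, there are at most $m^2$ short states, and the states that they visit during the final $L$ steps are all distinct. Given this, two short states have the same final $L$ outputs with probability $2^{-L}$. The sum over these pairs is at most $m^42^{-L}\to0$. ∎

### A.5 Proof of Lemma 5

Fix a finite connected labelled graph with $r$ vertices and $e$ edges, in which edges leaving the same vertex have different labels. Its copies in the orbit graph are the tuples of distinct points $(x_1,\dots,x_r)$ with $\sigma_ax_i=x_j$ for every edge $(i,a,j)$. These equations define a submanifold of codimension $em$ in the space of $r$-fold $0$-jets of maps $M\to M^p$.

The multijet transversality theorem (Golubitsky and Guillemin, 1973, Theorem II.4.13) says that, for a residual set of smooth maps, the multijet map is transverse to any given submanifold. Tuples of diffeomorphisms form an open subset of $C^\infty(M,M^p)$, and there are countably many finite graphs. So for a residual set of tuples, the copies of each graph form a manifold of dimension $m(r-e)$, which is empty if $e>r$.

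A cycle has $e=r$, so it has countably many copies. Two distinct cycles in one component would lie in a finite connected subgraph with $e>r$. ∎

### A.6 Proof of Lemma 6

*Charges.* For each of the $C$ classes, choose a word $v$ such that $Z_v$ lies in that class. Extend $v$ by independent uniform letters until a terminal is reached. Choose uniformly one of the marked paths of this terminal, and *select* its vertex at position $|v|$.

For $z$ in the class, let $c(z)$ be the probability that $z$ is selected. Then $0\le c(z)\le1$ and $\sum_zc(z)=C$. Put
$$\varphi(z)=1-c(z)+\omega(z)\ge0.$$
The left side of the lemma is $\sum_{z\in V}\varphi(z)$. It suffices to show that $\sum_{z\in K}\varphi(z)\ge T-G/2$ for every tree component $K$.

We use two facts.

- If $z$ is selected, the chosen path continues from $z$ along the random letters. It follows a prescribed directed path of length $j$ with probability at most $p^{-j}$.
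- The two paths of a double terminal occupy different vertices at each position, because the $\sigma_a$ are injective. So given a double terminal, $z$ is selected with probability at most $1/2$.

Take a longest directed path $z_0,\dots,z_e$ in $K$, and let $\pi=\{z_0,\dots,z_{\min(e,d)}\}$. By maximality, every directed path ending at $z_r$ has length at most $r$. We split the total charge $\sum_{z\in\pi}c(z)$ according to where the chosen path ends.

*Paths that leave $\pi$.* For an edge $z_r\to b$ with $z_r\in\pi$ and $b\notin\pi$, let $D(b)$ be the set of vertices reachable from $b$ by directed paths in $K$, including $b$. Since $K$ is a tree, these sets are disjoint from each other and from $\pi$. Chosen paths that end in $D(b)$ contribute to the charge of $\pi$ at most
$$\sum_{i\le r}p^{-(r-i+1)}<1.$$

If $\omega\ge1$ at some vertex of $D(b)$, then $\varphi\ge1$ there. Otherwise every marked path through $b$ belongs to a double terminal. The contribution is then less than $1/2$, while $c(b)\le1/2$ and $\varphi(b)\ge1/2$. In both cases the contribution is at most $\sum_{z\in D(b)}\varphi(z)$.

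*Paths that end on $\pi$.* Let $E_r$ be the contribution of chosen paths that end at $z_r\in\pi$. Then $E_r\le\sum_{i\le r}p^{-(r-i)}\le G$, and $E_r\le G/2$ if $\omega(z_r)=0$. By the preceding step,
$$\sum_{z\in K}\varphi(z)\ \ge\ |\pi|+\sum_{z_r\in\pi}\bigl(\omega(z_r)-E_r\bigr).\tag{3}$$

Let $r<d$. If no marked path ends at $z_r$, the $r$-th term in (3) is zero. Otherwise such a path has length at most $r<d$, so it is singular. Then $\omega(z_r)\ge T-r\ge2$, and the term is at least $T-r-G>0$. For $r=d$, the term is at least $\min(-G/2,\,1-G)=-G/2$.

If $e\ge d$, then $|\pi|=T$ and (3) gives the claim. If $e<d$, then $z_e$ has no outgoing edge, so a marked path ends there. Now (3) gives
$$\sum_{z\in K}\varphi(z)\ge(e+1)+(T-e-G)=T+1-G\ge T-G/2.\qquad∎$$

### A.7 Proof of Lemma 7

Embed $M$ in a Euclidean space. Let $\Theta$ be the space of polynomial maps to $\mathbb R^n$ of degree at most a fixed bound. Choose the bound so large that values and first derivatives can be prescribed at any $2Tp^d$ distinct points. Given $\rho$, we show that $\rho+\theta$ has no witness for almost every $\theta\in\Theta$.

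Let $P$ be the union of the components of the orbit graph that contain a cycle. It is countable.

*Witnesses with $\tau\ge1$.* Fix the combinatorial type of a witness: its terminals and their kinds, the abstract graph $\mathcal G$, and its marked paths. For each vertex $z$ with $\omega(z)>0$, also fix $k-1$ independent covectors among the first $k$ on its chosen singular path. There are finitely many types.

Since the $\sigma_a$ are invertible, the position of one vertex determines its whole component. The components that are not trees lie in $P$. Fix their positions, in one of countably many ways. The injective placements of $\mathcal G$ are then parametrized smoothly by an open set $U\subseteq M^\tau$.

A witness imposes the following equations on a point of $U\times\Theta$.

- The output is constant on each class. This gives $n(|V|-C)$ equations on its values at $V$.
- At each $z$ with $\omega(z)>0$, the last covector of the chosen path lies in the span of the $k-1$ chosen ones. On the open set where those are independent, this gives $m-(k-1)=\omega(z)$ equations on the derivative at $z$. These equations involve otherwise only the derivatives at earlier vertices of that path.

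Order the vertices of the tree components so that every edge goes forward. The second group of equations is then triangular, with surjective diagonal blocks. As $\theta$ varies, the values and derivatives at $V$ vary freely. So the equations locally define a submanifold of $U\times\Theta$ of codimension $n(|V|-C)+\sum\omega$.

Recall that $\omega=0$ unless $n=1$. By Lemma 6, the codimension is at least $n\tau(T-G/2)>m\tau=\dim U$. The submanifold therefore has dimension less than $\dim\Theta$, and its projection to $\Theta$ is a null set.

*Witnesses with $\tau=0$.* Here $V\subseteq P$. For almost every $\theta$, the function $\rho+\theta$ is injective on the countable set $P$. All marked paths start at states with output $y_\varepsilon$, so they all start at one state $x\in P$. Thus there is no double terminal, and we are in the scalar case.

By Lemma 5, no state is periodic under both $\sigma_0$ and $\sigma_1$. Choose $a$ such that $x,\sigma_ax,\sigma_a^2x,\dots$ are distinct. For almost every $\theta$, the first $m$ covectors along $a^m$ at $x$ are independent, and this holds for all $x\in P$ simultaneously. The terminal that is a prefix of $a^m$ is then not singular either, a contradiction. ∎

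### A.8 Proof of Lemma 8

*Online experiments.* Take $(\sigma_a)$ as in Lemma 5. Choose states $x_w,x'_w$, for $w\in A^d$, in pairwise different acyclic components. All states on their trajectories under $w$ are then distinct. So we may choose $\rho$ to vanish at these states, and to give the derivatives $DH_w(x_w)$ and $DH_w(x'_w)$ any values we like.

Consider the equations
$$H_w(x_w)=(y_v)_{v\preceq w}=H_w(x'_w),\qquad w\in A^d,\tag{4}$$
in the unknown states and outputs. They hold at the chosen states with $y=0$. Put $c=\max(nT-m,0)$. The hypothesis gives $2c\le nG$.

Any $r$ words of length $d$ have at least $rp^{-j}$ distinct prefixes of length $d-j$. Together they therefore involve at least $nGr\ge2cr$ scalar coordinates of $y$. By Hall's theorem, we can assign to each $w$ a set of $2c$ coordinates of $(y_v)_{v\preceq w}$, with all these sets disjoint.

Let the image of $DH_w(x_w)$ be the coordinate subspace that omits $c$ of the assigned coordinates. Let the image of $DH_w(x'_w)$ omit the other $c$. The linearization of (4) is then surjective: variations of $y$ control all the omitted coordinates independently, and variations of the states control the rest.

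By the implicit function theorem, (4) has a solution with all $x_w\ne x'_w$ for every $C^1$-close system. This is an obstruction, so $T_{\rm on}>T$.

*Offline experiments.* Take all $\sigma_a$ equal to one diffeomorphism that has two disjoint infinite orbits, through $x$ and $x'$. The maps $H_w$ with $|w|=d$ are then all equal to one map $H$. Since $2m\ge nT$, we can choose $\rho$ so that $(x,x')\mapsto H(x)-H(x')$ vanishes at this pair and has surjective derivative there. For every $C^1$-close system, each of the finitely many maps $H_w$ still has a double value. Hence $T_{\rm off}>T$. ∎
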